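# Online ICA: Understanding Long-Run Dynamics and a Stepsize Threshold at $d^{-9/7}$ via Large Deviations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theory for nonconvex stochastic optimization explains how an algorithm reaches a good local minimum. It says much less about whether the algorithm stays there. We study this question for constant-stepsize stochastic gradient descent (SGD) applied to independent component analysis with $d$ bounded sources. The stepsize is $\beta=\theta d^{-\alpha}$ with $1<\alpha<3/2$, so every component is locally stable and is estimated with vanishing error. We prove that (i) finding a component takes $\exp\{(c_{\rm in}+o(1))\beta d^2\}$ steps, (ii) losing it takes $\exp\{(c_{\rm out}+o(1))\beta^{-4/3}d^{-1}\}$ steps, and (iii) the long-run law has a discontinuous transition at $\beta=\theta_c d^{-9/7}$. Below the threshold the iterate is close to a component, and above it the iterate is nearly orthogonal to all of them. All three constants are explicit. The loss is driven by an avalanche of rare samples that the diffusion approximation does not see. Discarding a superpolynomially small fraction of the data removes the transition.

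## 1 Introduction

On an unending data stream, SGD is often run with a constant stepsize. The iterates then form a time-homogeneous Markov chain, and the quality of the estimate is eventually decided by where this chain spends its time. In a fixed dimension and with a small stepsize, one expects it to stay near the local minima. We ask how small the stepsize must be for this to remain true in high dimension.

Our example is the tensor formulation of independent component analysis (ICA). Li, Wang and Liu [1] described its SGD dynamics, for fixed dimension $d$ and stepsize $\beta\to0$, in three phases. Phase I is a noisy departure from an unstable equilibrium. Phase II is a deterministic traverse. Phase III is an Ornstein–Uhlenbeck oscillation about a component, with squared error of order $\beta d$. This description leaves open how long Phase III lasts, and whether it is the phase observed in the long run. The size of the error suggests that $\beta\ll d^{-1}$ should suffice.

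We show that the correct threshold is of order $d^{-9/7}$. For stepsizes between $d^{-3/2}$ and $d^{-1}$, the picture is as follows.

1. The chain has two metastable regions. In one it is close to a component. In the other it is nearly orthogonal to every component. The logarithm of the time needed to find a component is of order $\beta d^2$.
2. The logarithm of the time needed to lose a component is of order $\beta^{-4/3}d^{-1}$. This rate is attained by $O(\log d)$ consecutive rare samples. Each multiplies the error by a constant and thereby makes the next one less unlikely.
3. The longer-lived region carries almost all of the long-run law. The two lifetimes cross at $\beta\asymp d^{-9/7}$.

**More related work.** Finite-time guarantees for online ICA appear in [2, 3]. The warm-start theory of Li and Jordan [3] covers our stepsizes and gives high-probability error bounds over finite horizons. The sample complexity of the initial search is studied in [4, 5].

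Rattray [6] found that normalization makes the uninformative state stable, and estimated its escape time through a formal Fokker–Planck approximation; see also Basalyga and Rattray [7]. The quartic potential in Section 4.2 is Rattray's. Wang and Lu [8] derived a high-dimensional limit for $\beta\asymp d^{-1}$ in which informative and uninformative fixed points can both be stable, and [9, 10] extend that analysis. A deterministic limit of this kind does not decide which state prevails.

Azizian, Iutzeler, Malick and Mertikopoulos [11] determine the long-run law of nonconvex SGD in fixed dimension using Freidlin–Wentzell theory [12]. There the large deviation speed is $\beta^{-1}$ and the law concentrates near local minimizers. We borrow from that theory the principle of comparing transition times. Exits through large jumps are known for noise with stretched-exponential [13] or polynomial [14] tails, and [14] shows that truncation changes the long-run behavior. Our sources are bounded, and the size of the available jumps depends on the current error.

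**Our contribution.** We determine the lifetime of Phase III and the long-run stepsize threshold, both with sharp constants. To our knowledge, neither exponent has been identified before, even heuristically. We also prove a sharp escape rate for Rattray's trap, for the discrete algorithm with all $d$ sources non-Gaussian.

## 2 Background

We use the model of [1], with a dimension-free bound on each source.

**Assumption 1.** The samples are independent copies of $X=AY$, where $A\in\mathbb R^{d\times d}$ is orthogonal. The entries of $Y$ are independent and symmetric, and
$$|Y_i|\le b,\qquad \mathbb EY_i^2=1,\qquad \mathbb EY_i^4=\psi\ne3,\qquad \mathbb EY_i^6=\psi_6 .$$
The numbers $b,\psi,\psi_6$ do not depend on $d$.

**Assumption 2.** The stepsize is $\beta=\theta d^{-\alpha}$, where $\theta>0$ and $\alpha\in(1,3/2)$ are fixed. All limits are taken as $d\to\infty$.

Write $\kappa=|\psi-3|$ for the tensor gap, $\sigma=\operatorname{sign}(\psi-3)$, and $\Pi x=x/\|x\|$. The algorithm is
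$$u^{(n)}=\Pi\big\{u^{(n-1)}+\sigma\beta\,(u^{(n-1)\top}X^{(n)})^3X^{(n)}\big\}.$$
If the vector in braces vanishes, the iterate is left unchanged. In the coordinates $v=A^\top u$ the components are the vectors $\pm e_i$, and one step reads
$$v'=\Pi\{v+\sigma\beta Z^3Y\},\qquad Z=v^\top Y. \tag{2.1}$$

We use the scales
$$\tau=\beta d,\qquad H=\beta d^2,\qquad G=\beta^{-4/3}d^{-1},\qquad L=\log d,\qquad \ell=L/\sqrt d .$$
The equilibrium squared error computed in [1] is asymptotic to $w_0\tau$, where $w_0=\psi_6/(2\kappa)$. For $0<\varepsilon<w_0/2$, define two subsets of the unit sphere:
$$\mathcal C_\varepsilon=\Big\{v:\ \text{for some } i,\ \ |1-v_i^2-w_0\tau|\le\varepsilon\tau\ \text{ and }\ \max_{j\ne i}|v_j|\le2L\sqrt\beta\Big\},$$
$$\mathcal D=\{v:\ \|v\|_\infty\le2\ell\}.$$
The set $\mathcal C_\varepsilon$ represents Phase III. The *delocalized region* $\mathcal D$ contains the starting points $v^*=d^{-1/2}(\pm1,\dots,\pm1)$ of [1], and it contains a uniformly random unit vector with probability tending to one. On $\mathcal D$ the loss $-\sum_iv_i^4$ is within $o(1)$ of its global maximum.

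We also use the **truncated chain**, which performs (2.1) if $|Z|\le L$ and otherwise leaves $v$ unchanged. It can be implemented without knowing $A$, since $Z=u^\top X$.

**Remark.** By Hoeffding's inequality, the one-step laws of the two chains differ by at most $2\exp(-L^2/(2b^2))$ in total variation, at every state. Their drifts, covariances and all higher increment moments therefore agree up to errors smaller than every power of $d$.

## 3 Markov Processes on Polynomial Time Scales

Statements about the long-run law must cover every starting point, including the exponentially many saddles. Our first result shows that ties between large coordinates are broken in polynomial time. Set
$$N=d^{16},\qquad s=\sqrt{\tau/(20\kappa)} .$$
The exponent $16$ has no significance, since all later time scales are superpolynomial.

**Proposition 1.** There is a constant $K_0$ with the following properties. For either chain and each fixed $\varepsilon$, each statement holds with probability $1-o(1)$, uniformly over the indicated starting points.

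1. From any starting point, at most one coordinate of $v^{(N)}$ exceeds $2\ell$ in absolute value.
2. If $|v_1^{(0)}|\ge K_0\sqrt\tau$ and $|v_j^{(0)}|\le s$ for $j\ge2$, then $v^{(N)}\in\mathcal C_\varepsilon$.
3. If $\|v^{(0)}\|_\infty^2\ge3/4$, then $\|v^{(n)}\|_\infty^2>2/3$ for all $n\le2N$, and $v^{(2N)}\in\mathcal C_\varepsilon$.

**Remark.** No nondegeneracy of the noise is assumed. This matters for Rademacher sources, where the noise at the saddle $(e_1+e_2)/\sqrt2$ vanishes identically in the unstable direction.

## 4 Transition Times via Large Deviations

We now determine how long the chain (2.1) remains in each of the two regions.

### 4.1 Escape from Local Minimizers

Define
$$\gamma=\min_{\rho>0}\frac{\rho^{1/3}}{2\,\big(1-(1+\rho)^{-2/3}\big)}\approx1.196,\qquad c_{\rm out}=\gamma\,w_0^{-2/3}=\gamma\Big(\frac{2\kappa}{\psi_6}\Big)^{2/3}. \tag{4.1}$$
The minimum is attained at $\rho_*\approx2.93$.

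**Theorem 1.** Suppose $\|v^{(0)}\|_\infty^2\ge3/4$. Let $T$ be either the first time that $\|v^{(n)}\|_\infty^2\le1/2$ or the first time that $v^{(n)}\in\mathcal D$. Then, uniformly over such starting points,
$$\frac{\log T}{\beta^{-4/3}d^{-1}}\longrightarrow c_{\rm out}\qquad\text{in probability.}$$

The following heuristic explains the constant. Suppose $1-v_1^2=w\tau$. The error is spread over many coordinates, so $Z-v_1Y_1$ has nearly Gaussian tails with variance $w\tau$. A sample with large $Z$ increases $w$ by about $\beta Z^6$. Multiplying $w$ by $1+\rho$ in one step therefore has probability about
$$\exp\big\{-\tfrac12\rho^{1/3}w^{-2/3}G\big\}.$$
When this move is repeated, the exponents form a convergent geometric series. Optimizing its sum over $\rho$ gives (4.1). The proof shows that this avalanche can be realized and that no other route is cheaper.

### 4.2 Escape from the Delocalized Region

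On the scale $y=v_j/\sqrt\tau$, a coordinate of a delocalized iterate has drift approximately $-\frac{15}{2}\beta\tau V'(y)$, where
$$V(y)=\frac{y^2}{2}-\frac{\kappa y^4}{30}.$$
This potential has its maxima at $\pm y_*$, with
$$y_*=\sqrt{\frac{15}{2\kappa}},\qquad c_{\rm in}:=V(y_*)=\frac{15}{8\kappa}.$$

**Theorem 2.** Suppose $v^{(0)}\in\mathcal D$. Let $T$ be either the first time that $\|v^{(n)}\|_\infty^2\ge1/2$ or the first time that $v^{(n)}\in\mathcal C_\varepsilon$. Then, uniformly over such starting points,
$$\frac{\log T}{\beta d^2}\longrightarrow c_{\rm in}\qquad\text{in probability.}$$

**Remark.** In this direction the diffusion picture is accurate. The exponent $c_{\rm in}H$ is the Kramers exponent $2\Delta U/D$ for the barrier $\Delta U$ and variance $D$ of [6]. Equation (19) of that paper states it without the factor $2$.

## 5 Phase Analysis

The exponents $c_{\rm in}H$ and $c_{\rm out}G$ are equal exactly when $\beta=\theta_cd^{-9/7}$, where
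$$\theta_c=\Big(\frac{c_{\rm out}}{c_{\rm in}}\Big)^{3/7}=\Big(\frac{8\gamma\kappa}{15}\Big)^{3/7}\Big(\frac{2\kappa}{\psi_6}\Big)^{2/7}.$$
For Rademacher sources, $\theta_c\approx1.65$. Our main result is that this crossing decides the long-run law.

**Theorem 3.** Fix $\eta>0$ and $\varepsilon\in(0,w_0/2)$, and consider the chain (2.1).

1. If $\alpha>9/7$, or if $\alpha=9/7$ and $\theta<\theta_c$, then
$$\inf_{v}\ \inf_{n\ge\exp\{(c_{\rm in}+\eta)H\}}\ \mathbb P_v\big(v^{(n)}\in\mathcal C_\varepsilon\big)\longrightarrow1 .$$
2. If $\alpha<9/7$, or if $\alpha=9/7$ and $\theta>\theta_c$, then
$$\inf_{v}\ \inf_{n\ge\exp\{(c_{\rm out}+\eta)G\}}\ \mathbb P_v\big(v^{(n)}\in\mathcal D\big)\longrightarrow1 .$$

In particular, every stationary law puts mass $1-o(1)$ on $\mathcal C_\varepsilon$ in the first case, and on $\mathcal D$ in the second.

**Below the threshold (Retention).** Phase III describes the long-run behavior from every starting point. The squared error is $(1+o(1))\psi_6\beta d/(2\kappa)$ in probability, as the Ornstein–Uhlenbeck approximation predicts.

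**Above the threshold (Forgetting).** Even when started exactly at a component, the chain eventually spends almost all of its time nearly orthogonal to every component. The local behavior gives no warning, since the Phase III squared error at the threshold is only of order $d^{-2/7}$.

**Truncation (Retention restored).** The threshold is caused entirely by the samples with $|Z|>\log d$.

**Theorem 4.** For the truncated chain, the conclusion of Theorem 3(1) holds for every $\alpha\in(1,3/2)$ and every $\theta>0$.

Thus, for $1<\alpha<9/7$, the two chains have asymptotically singular long-run laws, although their increment moments agree to all polynomial orders. An approximation that uses these moments only to polynomial accuracy in $d$ cannot be correct for both.

## 6 Summary and discussions

Under Assumptions 1 and 2, online ICA behaves as follows.

- Finding a component takes $\exp\{(1+o(1))\,15\beta d^2/(8\kappa)\}$ steps.
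- Losing it takes $\exp\{(1+o(1))\,\gamma(2\kappa/\psi_6)^{2/3}\beta^{-4/3}d^{-1}\}$ steps.
- The long-run law switches at $\beta=\theta_cd^{-9/7}$, where both times are $\exp\{\Theta(d^{5/7})\}$.

These times are superpolynomial, so the results do not conflict with finite-time guarantees. They show that the local equilibrium of SGD and its stationary law can be entirely different objects, even for bounded sources and a landscape with no spurious local minima.

We do not treat the critical case $\alpha=9/7$, $\theta=\theta_c$, or exponents outside $(1,3/2)$. At $\alpha=3/2$ the scale $G$ becomes comparable to $d$, and the Gaussian tail estimates behind Theorem 1 cease to be sharp.

## A Detailed Proofs in Section 3

### A.1 Conventions and Tools

Throughout, $d$ is large. Positive constants $C,c$ may depend on the model parameters and on tolerances fixed in the proof, but not on $d$. All $o(\cdot)$ and $O(\cdot)$ terms are uniform over the states and indices under discussion. A quantity is *negligible* if it is $O(d^{-p})$ for every $p$. The symbol $\Delta$ denotes a one-step increment. We permute coordinates and change their signs freely, since this preserves Assumption 1.

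Each of $\tau$, $G/d$, $\beta^2d$, $1/G$ and $1/(\sqrt\tau H)$ tends to zero as a power of $d$. Moreover,
$$\beta H=\tau^2,\qquad G\tau=\beta^{-1/3},\qquad \beta^{1/3}/\tau=\beta^{-2/3}/d=\sqrt{G/d}. \tag{A.1}$$
For a deterministic vector $a$, Hoeffding's inequality gives
$$\mathbb P(|a^\top Y|>x)\le2\exp\{-x^2/(2b^2\|a\|^2)\}. \tag{A.2}$$
Hence $Z$ has bounded moments and $\mathbb P(|Z|>L)$ is negligible. Driven by the same samples, the two chains agree for $2N$ steps except with negligible probability. We therefore work with the truncated chain throughout Appendix A.

The next two lemmas are proved in Appendix D. Write $R=\sum_iv_i^4$ and $\mu_6=\mathbb EZ^6$.

**Lemma 1.** For the truncated chain, $|\Delta v_j|\le C\beta L^4$, $\mathbb E(\Delta v_j)^2\le C\beta^2$, and
$$\mathbb E\Delta v_j=\beta v_j\Big[\kappa(v_j^2-R)-\frac\tau2\big(\mu_6+o(1)\big)\Big]+O(\beta^2L^8). \tag{A.3}$$
Also $1\le\mu_6\le C$ and $\mu_6=\psi_6+O(1-\|v\|_\infty^2)$. If $\|v\|_\infty=o(1)$, then
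$$\mu_6=15+o(1),\qquad \mathbb E\,\Delta v_i\Delta v_j=\beta^2\big(15\cdot\mathbf 1_{i=j}+o(1)\big).$$

The second lemma is a form of Hajek's drift bound [15].

**Lemma 2.** Let $(\xi_n)$ be adapted with $\xi_0$ deterministic, let $T$ be a stopping time, and let $a\in\mathbb R$ and $\mu,h>0$. Suppose $|\xi_{n+1}-\xi_n|\le h$ on $\{n<T\}$. Suppose also that, on $\{n<T,\ \xi_n\ge a\}$, this increment has conditional mean at most $-\mu$ and conditional second moment at most $h\mu$. Then for $x>0$,
$$\mathbb P\big(n\le T,\ \xi_n\ge\max\{\xi_0-n\mu/4,\ a\}+x\big)\le(1+3n)e^{-x/h}.$$

We always apply Lemma 2 with $x/h\ge cL^2$. The bound then remains negligible after summing over $n\le2N$ and over coordinates.

### A.2 Proof of Proposition 1

We first show that a small coordinate stays small.

**Lemma 3.** If $|v_j^{(0)}|\le s$, then except with negligible probability, $|v_j^{(n)}|<2s$ for $n\le N$ and $|v_j^{(n)}|\le2\ell$ for $d^3\le n\le N$.

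*Proof.* If $\ell\le|v_j|<2s$, one step does not change the sign of $v_j$, and $\kappa v_j^2\le\tau/5$. Since $\mu_6\ge1$, Eq. (A.3) gives $\mathbb E\Delta|v_j|\le-\beta\tau\ell/4$. Apply Lemma 2 to $|v_j|$, stopped on reaching $2s$, with
$$a=x=\ell,\qquad \mu=\beta\tau\ell/4,\qquad h=C\ell/L^2 .$$
Both claims follow because $\ell=o(s)$ and $d^3\mu\to\infty$. ∎

Next we show that two coordinates cannot both remain large.

**Lemma 4.** For $i\ne j$, let $T_{ij}$ be the first time that $\min(|v_i|,|v_j|)\le s$. From any starting point, $\mathbb E[T_{ij}\wedge N]\le C\beta^{-8}$.

*Proof.* We may assume $v_i,v_j>s$. Both coordinates stay positive up to and including time $T_{ij}$. Put
$$p=v_i+v_j,\qquad \zeta=(v_i-v_j)/p\in[-1,1],\qquad \nu=(1-v_i^2-v_j^2)^{1/2} .$$
The normalization cancels in $\zeta$. On $\{|Z|\le L\}$ we have $\Delta\zeta=g/(1+f)$, where
$$g=\frac{\sigma\beta Z^3}{p}\big[(1-\zeta)Y_i-(1+\zeta)Y_j\big],\qquad f=\frac{\sigma\beta Z^3}{p}(Y_i+Y_j).$$
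On that event $f=o(1)$, and $\|f\|_{L^2}\le C\beta/s$. Eq. (D.1) below gives $\mathbb Eg=2\beta\kappa v_iv_j\zeta$. Hence, up to negligible terms,
$$\mathbb E\Delta(\zeta^2)\ \ge\ 4\beta\kappa s^2\zeta^2-\frac{C\beta}{s}|\zeta|\,\|g\|_{L^2}+\frac12\mathbb Eg^2\ \ge\ \frac14\mathbb Eg^2 .$$
The second inequality uses the arithmetic–geometric mean inequality and $\beta^2/s^2=o(\beta s^2)$.

Jensen's inequality gives $\mathbb E[Z^6\mid Y_i,Y_j]\ge\nu^6$. Since $p^2\le2$, it follows that $\mathbb Eg^2\ge\beta^2\nu^6$. Let $n_+$ and $n_-$ count the times before $T_{ij}\wedge N$ at which $\nu\ge\beta$ and $\nu<\beta$, respectively. Summing the drift bound and using $\zeta^2\le1$ gives $\mathbb En_+\le C\beta^{-8}$.

Suppose $\nu<\beta$. By the Paley–Zygmund and Hoeffding inequalities, with probability at least $c$ we have both $1/2\le|Z|\le L$ and $\sum_{l\ne i,j}Y_l^2\ge d/4$. In that case the next value of $\nu$ is at least $(\beta\sqrt d/16-\beta)/2\ge\beta$. Thus $c\,\mathbb En_-\le\mathbb En_++1$. ∎

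**Lemma 5.** If $\|v^{(0)}\|_\infty^2\ge3/4$, the probability that the truncated chain reaches $\{\|v\|_\infty^2\le2/3\}$ within $n$ steps is at most $4n^2\exp\{-c/(\beta L^4)\}$.

*Proof.* Let $m=v_1>0$ be the large coordinate. When $2/3<m^2\le3/4$,
$$m^2-R\ge(1-m^2)(2m^2-1)\ge1/12,$$
so $\mathbb E\Delta m\ge c\beta$ by (A.3). Apply Lemma 2 to $-m$, stopped when $m^2\le2/3$, with $a=-\sqrt{3/4}$, $x=\sqrt{3/4}-\sqrt{2/3}$, $\mu=c\beta$ and $h=C\beta L^4$. Then sum over the $n$ times. ∎

*Proof of Proposition 1.* (1) We have $\beta^{-8}\le Cd^{12}$. By Lemma 4, Markov's inequality and a union bound, all $T_{ij}$ are at most $d^{15}$ with probability $1-O(1/d)$. On this event, all but at most one coordinate enter $[-s,s]$ by time $d^{15}$. Apply Lemma 3 to each coordinate from its entrance time.

(2) Write $m=v_1>0$ and $r^2=1-m^2$. Stop the chain if $m<K_0\sqrt\tau/2$ or if another coordinate reaches $2s$ in absolute value. The latter has negligible probability by Lemma 3. Before stopping, $\sum_{j\ge2}v_j^4\le4s^2r^2$, so the bracket in (A.3) for $j=1$ is
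$$\mathcal B=\kappa m^2r^2+O(\tau r^2)-\frac\tau2(\mu_6+o(1)).$$
Choose $C_1$ so that $\mathcal B\ge\tau$ whenever $m^2r^2\ge C_1\tau$, and take $K_0^2\ge8C_1$. If instead $m^2r^2<C_1\tau$, then $r^2<1/2$ and hence $r^2<2C_1\tau$. Whenever $r^2=O(\tau)$, Lemma 1 gives $\mathcal B=\kappa(r^2-w_0\tau)+o(\tau)$. Therefore
$$\mathbb E\Delta m\ge c\beta\tau^{3/2}\quad\text{if } r^2\ge(w_0+\varepsilon/2)\tau,$$
$$\mathbb E\Delta m\le-c\beta\tau^{3/2}\quad\text{if } r^2\le(w_0-\varepsilon/2)\tau .$$

Apply Lemma 2 to $-m$ and to $m$ at these two thresholds, with $\mu=c\beta\tau^{3/2}$, $h=C\beta\tau^{-3/2}$ and $x=\varepsilon\tau/4$. Here $x/h\asymp\sqrt\tau H$ and $d^3\mu\to\infty$. Except with negligible probability, the chain is not stopped by time $N$, and $|r^2-w_0\tau|\le\varepsilon\tau$ for $d^3\le n\le N$.

While this last bound holds, $R\ge1/2$. Eq. (A.3) then gives $\mathbb E\Delta|v_j|\le-c\beta^{3/2}L$ for $j\ge2$ whenever $|v_j|\ge L\sqrt\beta$. Apply Lemma 2 from time $d^3$, stopped if the bound on $r^2$ fails, with $a=x=L\sqrt\beta$ and $h=C\sqrt\beta/L$. This gives $|v_j^{(N)}|\le2L\sqrt\beta$.

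(3) The first claim follows from Lemma 5. Together with part (1), it shows that $v^{(N)}$ satisfies the hypothesis of part (2), after relabeling. ∎

## B Detailed Proofs in Section 4

We return to the chain (2.1). Write
$$\|v+\sigma\beta Z^3Y\|^2=1+\Gamma,\qquad \Gamma=2\sigma\beta Z^4+\beta^2Z^6\|Y\|^2 .$$
Call a sample *regular* if $\big|\|Y\|^2/d-1\big|\le1/L$. By Hoeffding's inequality,
$$\mathbb P(\text{not regular})\le2e^{-cd/L^2},\qquad\text{where}\quad G+H=o(d/L^2). \tag{B.1}$$

We use the following stopping bound. At each state, designate some samples as *admissible*. Suppose $F\ge0$ satisfies $\mathbb E[F(v');\text{admissible}]\le F(v)+B$ at every state visited before a stopping time $T$, where $B\ge0$. Then
$$\mathbb P\big(T\le n,\ \text{the first $T$ samples are admissible},\ F(v^{(T)})\ge x\big)\le\frac{F(v^{(0)})+nB}{x}. \tag{B.2}$$
Indeed, the stopped process $F(v^{(n\wedge T)})$, set to zero if an inadmissible sample occurs by time $T$, gains at most $B$ in mean per step.

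### B.1 Proof of Theorem 1

Put $I=\{2,\dots,d\}$ and $k=\lceil GL\rceil$. For a set $J$ of coordinates, write $v_J$ for the restriction of $v$ to $J$, and let $S_J=\sum_{j\in J}v_jY_j$ and $S=S_I$.

**Proposition 2.** For every $\eta\in(0,c_{\rm out})$ there are $\varepsilon,K>0$ such that, uniformly over $v^{(0)}\in\mathcal C_\varepsilon$, with probability $1-o(1)$,
$$1-\|v^{(n)}\|_\infty^2\le K\tau\qquad\text{for all } n\le e^{(c_{\rm out}-\eta)G}.$$

*Proof.* Assume that the large coordinate is the first. For $J\subseteq I$, let $w_J=\|v_J\|^2/\tau$, and let $w=w_I$. Choose $\varepsilon$ small and $K$ large so that
$$(1-\varepsilon)\gamma\big[(w_0+\varepsilon)^{-2/3}-K^{-2/3}\big]>c_{\rm out}-\eta/2 . \tag{B.3}$$
Set $\omega=\varepsilon w_0/(4b^2)$. Let $T$ be the first time that $w>K$, or that $w_J>\omega$ for some $J\subset I$ with $|J|=k$. All estimates below concern states before $T$.

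Call a sample admissible if it is regular and $S^2\le K'\beta^{-1/3}$, where $K'=2b^2K(c_{\rm out}+1)$. By (A.1), (A.2) and (B.1), a sample is inadmissible with probability at most $3e^{-(c_{\rm out}+1)G}$. With probability $1-o(1)$, no such sample occurs up to time $T\wedge e^{(c_{\rm out}-\eta)G}$.

*Step 1: one-step estimates.* We have exactly
$$\Delta w_J=\frac{2\sigma Z^3S_J/d+\beta Z^6\|Y_J\|^2/d-w_J\Gamma}{1+\Gamma}. \tag{B.4}$$
Let $W_J=\max(|S|,|S_J|)$, so that $|Z|\le W_J+b$. On $\{W_J\le L\}$ we have $|\Gamma|\le C\beta L^4$ and $|\Delta w_J|\le CL^6/d$. Furthermore,
$$\mathbb E[\Delta w_J;\,W_J\le L]=\beta\big(-2\kappa w_J+\psi_6|J|/d+o(1)\big),\qquad \mathbb E[(\Delta w_J)^2;\,W_J\le L]\le CL^{12}\beta/d . \tag{B.5}$$

To check the mean, note that dropping the denominator and then the indicator costs $o(\beta)$. By (D.1), the terms containing $\sigma$ contribute
$$\frac{2\kappa}{d}\sum_{j\in J}v_j^2(v_j^2-R)=-2\kappa\beta w_J+o(\beta).$$
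The remaining terms contribute $\beta\mu_6|J|/d+o(\beta)$, and $\mu_6=\psi_6+o(1)$. The second moment bound follows from $|\Delta w_J|\le CL^6(|S_J|/d+\beta)$ and $\mathbb ES_J^2\le K\tau$.

For an admissible sample, $\Gamma=o(1)$ and $-w_J\Gamma\le2K\beta Z^4$. If also $W_J>L$, then (B.4) yields
$$\Delta w_J\le CW_J^4/d+(1+o(1))\,\beta W_J^6\|Y_J\|^2/d . \tag{B.6}$$

*Step 2: the error stays spread out.* Let $|J|=k$ and $M=GL^3$. By Cauchy–Schwarz, $S_J^2\le Ck\tau$, so admissible samples have $W_J^2\le CL\beta^{-1/3}$. On admissible samples with $W_J>L$, Eqs. (B.6) and (A.1) give
$$M\Delta w_J\le C\big(L^4\sqrt{G/d}+L^6G/d\big)\,W_J^2/\tau=o(1)\,W_J^2/\tau .$$
Since $\mathbb P(W_J>x)\le4e^{-cx^2/\tau}$, these samples contribute negligibly to $\mathbb Ee^{M\Delta w_J}$. Taylor expansion and (B.5) then give
$$\mathbb E[e^{M\Delta w_J};\text{admissible}]\le1+M\beta\,(-2\kappa w_J+o(1)).$$
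This is at most $1$ if $w_J\ge\omega/2$, and at most $2$ in all cases.

Initially $w_J\le4kL^2/d=o(1)$. Apply (B.2) with $F=e^{Mw_J}$ and $B=2e^{M\omega/2}$, and sum over $J$. An admissible run ends by time $n$ with some $w_J>\omega$ with probability at most
$$d^k(1+2n)e^{-M\omega/2}.$$
This is $o(1)$ for $n\le e^{c_{\rm out}G}$, because $kL+G=o(M)$.

*Step 3: a sharp tail bound for $S$.* Put $\hat w=\max(w,w_0)$. Let $0\le x\le\sqrt{K'}\beta^{-1/6}$ and $\lambda=x/(\tau\hat w)$. Let $J$ index the $k$ entries of $v_I$ that are largest in absolute value. For $j\in I\setminus J$ we have $v_j^2\le\omega\tau/k$, so $\lambda|v_j|\le C\sqrt{G/k}=o(1)$.

The function $\log\mathbb Ee^{zY_j}$ is always at most $b^2z^2/2$, and it equals $(1+o(1))z^2/2$ as $z\to0$. Using the first bound on $J$ and the second on $I\setminus J$, we get
$$\log\mathbb Ee^{\lambda S}\le\tfrac12\lambda^2\tau\,(\hat w+b^2\omega+o(1)).$$
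By the choice of $\omega$, Chernoff's bound gives
$$\mathbb P(|S|>x)\le2\exp\{-(1-\varepsilon/3)\,x^2/(2\tau\hat w)\}. \tag{B.7}$$

*Step 4: the barrier.* Let $\Phi(w)=-\gamma\hat w^{-2/3}$, a nondecreasing Lipschitz function of $w$. For $z>0$, taking $\rho=z/\hat w$ in (4.1) gives
$$\Phi(w+z)-\Phi(w)\le\gamma\hat w^{-2/3}\big(1-(1+z/\hat w)^{-2/3}\big)\le\frac{z^{1/3}}{2\hat w}. \tag{B.8}$$

Take an admissible sample with $|S|>L$, and use (B.6) with $J=I$. Bound the effect of its first term by Lipschitz continuity and that of its second term by (B.8). With (A.1), this gives
$$G\Delta\Phi\le\frac{CGS^4}{d}+(1+o(1))\frac{G\beta^{1/3}S^2}{2\hat w}=(1+o(1))\frac{S^2}{2\tau\hat w}.$$
Integrating against (B.7) shows that these samples contribute at most $Ce^{-cL^2/\tau}$ to $\mathbb Ee^{(1-\varepsilon)G\Delta\Phi}$.

On $\{|S|\le L\}$ we have $G|\Delta\Phi|=o(1)$. If $w\ge w_0+\varepsilon$, concavity of $\Phi$ on $[w_0,\infty)$ and (B.5) therefore give
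$$\mathbb E[e^{(1-\varepsilon)G\Delta\Phi};\text{admissible}]\le1-(1-\varepsilon)G\beta\,\Phi'(w)\,(2\kappa\varepsilon-o(1))\le1 .$$
For smaller $w$ the left side is at most $2$.

Apply (B.2) with $F=e^{(1-\varepsilon)G\Phi(w)}$ and $B=2e^{(1-\varepsilon)G\Phi(w_0+\varepsilon)}$. By (B.3), an admissible run ends by time $n$ with $w>K$ with probability at most $(1+2n)e^{-(c_{\rm out}-\eta/2)G}$. This is $o(1)$ for $n\le e^{(c_{\rm out}-\eta)G}$. ∎

For the matching bound we need Kolmogorov's lower exponential inequality [16, Lemma 8.1]. It states that for every $\delta>0$ there are $x_0,\pi_0>0$ with the following property. If $\xi_j$ are independent and centered, $|\xi_j|\le a$ and $\sum_j\mathbb E\xi_j^2=\varsigma^2$, then
$$\mathbb P\Big(\sum_j\xi_j>x\Big)\ge e^{-(1+\delta)x^2/(2\varsigma^2)}\qquad\text{whenever } x\ge x_0\varsigma\ \text{ and }\ xa\le\pi_0\varsigma^2. \tag{B.9}$$

**Proposition 3.** For every $\eta>0$ and all large $d$, from any starting point the chain visits $\mathcal D$ within $3N$ steps with probability at least $e^{-(c_{\rm out}+\eta)G}$.

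*Proof.* Write $r=\|v_I\|$ and $\varphi=\max\{\|v_J\|/r:\ J\subset I,\ |J|=k\}$. Fix a small $\varepsilon$.

*Step 1: preparation.* By Proposition 1(1), with probability $1-o(1)$ we may relabel so that $|v_j^{(N)}|\le2\ell$ for $j\in I$. If $(v_1^{(N)})^2\le1/2$, then $r^2\ge1/2$ and $\varphi^2\le8kL^2/d$. Otherwise Proposition 1(2) places $v^{(2N)}$ in $\mathcal C_\varepsilon$ with probability $1-o(1)$, and there $\varphi^2\le CkL^2/d$. In either case we may restart the clock at a state with
$$r_0^2\ge(w_0-\varepsilon)\tau,\qquad \varphi=o(1).$$

*Step 2: the probability of a kick.* Consider a state with $r^2\ge w_0\tau/4$ and $\varphi=o(1)$. Define $t>0$ by $\beta^2d\,t^6=\rho_*r^2$. Then
$$t\ge c\beta^{-1/6},\qquad \frac{t^2}{r^2}=\rho_*^{1/3}G\Big(\frac{\tau}{r^2}\Big)^{2/3}\in\big[c(\beta^2d)^{-1/3},\ CG\big].$$
Call a sample a *kick* if it is regular and $S\ge t+b$.

Remove from $S$ the $k$ terms with the largest $|v_j|$. By symmetry their sum is nonnegative with probability at least $1/2$, independently of the rest. The remaining terms are bounded by $br/\sqrt k$ and have total variance $(1-o(1))r^2$. Eq. (B.9) applies to them, since $t/r\to\infty$ and $t/(r\sqrt k)\to0$. Together with (B.1), this gives
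$$\mathbb P(\text{kick})\ge\exp\Big\{-(1+o(1))\,\tfrac12\rho_*^{1/3}G\,(\sqrt\tau/r)^{4/3}\Big\}. \tag{B.10}$$

*Step 3: the effect of a kick.* Let $v^+=v+\sigma\beta Z^3Y$ and $\chi=\beta\sqrt d\,|Z|^3$. A kick has $Z\ge t$, so $\chi^2\ge\rho_*r^2$. Also $S\le2Z$ and $\beta Z^4/\chi^2=1/(\tau Z^2)\le C\sqrt{G/d}$. Hence
$$\|v_I^+\|^2=r^2+2\sigma\beta Z^3S+\beta^2Z^6\|Y_I\|^2=r^2+(1+o(1))\chi^2 .$$
With $q=(1+\rho_*-\varepsilon)^{-1/2}$, it follows that $\|v_I^+\|\ge\max(r/q,\ \chi/2)$. For every $J\subseteq\{1,\dots,d\}$ we obtain
$$\frac{\|v_J'\|}{r'}=\frac{\|v_J^+\|}{\|v_I^+\|}\le q\,\frac{\|v_J\|}{r}+2b\sqrt{|J|/d}.$$
After $n$ consecutive kicks, therefore,
$$\frac{\|v_J^{(n)}\|}{r_n}\le q^n\,\frac{\|v_J^{(0)}\|}{r_0}+\frac{2b}{1-q}\sqrt{|J|/d}. \tag{B.11}$$

Taking $|J|=k$ shows that $\varphi$ remains $o(1)$. Taking $J=\{1,\dots,d\}$ gives
$$\sqrt\tau/r_n\le q^n(w_0-\varepsilon)^{-1/2}+C\sqrt\tau . \tag{B.12}$$
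So the hypotheses of Step 2 persist by induction. Taking $|J|=1$ in (B.11) shows that $v^{(n_1)}\in\mathcal D$ after $n_1=\lceil CL\rceil$ consecutive kicks.

*Step 4: the total cost.* Combine (B.10) and (B.12), and use $n_1\sqrt\tau\to0$. The probability of $n_1$ consecutive kicks is at least
$$\exp\Big\{-G\Big[\frac{\rho_*^{1/3}(w_0-\varepsilon)^{-2/3}}{2(1-q^{4/3})}+o(1)\Big]\Big\}.$$
The fraction tends to $c_{\rm out}$ as $\varepsilon\to0$. ∎

*Proof of Theorem 1.* Proposition 1(3) followed by Proposition 2 gives $T>e^{(c_{\rm out}-\eta)G}$ with probability $1-o(1)$. Proposition 3 and the Markov property give
$$\mathbb P(T>3Nj)\le\big(1-e^{-(c_{\rm out}+\eta)G}\big)^j .$$
Since $\log N=o(G)$, it follows that $T\le e^{(c_{\rm out}+2\eta)G}$ with probability $1-o(1)$. ∎

### B.2 Proof of Theorem 2

Put $y_j=v_j/\sqrt\tau$, and let $\Xi_j=H\Delta y_j$ be the rescaled increment of the *truncated* chain. If $\max_j|y_j|$ is bounded by a constant, Lemma 1 and $\beta H=\tau^2$ give $|\Xi_j|\le C\tau^{3/2}L^4=o(1)$ and
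$$\mathbb E\,\Xi_j=\tau^3\Big(-\frac{15}2V'(y_j)-\frac{\kappa y_jR}{\tau}+o(1)\Big),\qquad \mathbb E\,\Xi_i\Xi_j=\tau^3\big(15\cdot\mathbf 1_{i=j}+o(1)\big). \tag{B.13}$$

**Proposition 4.** Fix $\eta\in(0,c_{\rm in})$, and let $n_*=e^{(c_{\rm in}-\eta)H}$. Uniformly over $v^{(0)}\in\mathcal D$, with probability $1-o(1)$ we have $\|v^{(n)}\|_\infty\le y_*\sqrt\tau$ for all $n\le n_*$. Moreover, $\mathbb P(v^{(n)}\in\mathcal D)=1-o(1)$ uniformly over $v^{(0)}\in\mathcal D$ and $N\le n\le n_*$.

*Proof.* Fix a small $\varepsilon$. Let $T$ be the first time that $\max_j|y_j|>y_*-\varepsilon$, and put $F(y)=e^{(1-\varepsilon)HV(y)}$. Here the admissible samples are the regular ones.

We first show that no regular sample increases $F$ much. With $\chi=\beta\sqrt d|Z|^3$, Young's inequality gives
$$2\beta Z^4=2H^{-1/3}\chi^{4/3}\le\chi^2/4+C/H .$$
A regular sample thus has $1+\Gamma\ge(1-C/H)(1+\chi^2/2)$. By Cauchy–Schwarz,
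$$d\,(v_j+\sigma\beta Z^3Y_j)^2\le(\sqrt d\,|v_j|+b\chi)^2\le(dv_j^2+2b^2)(1+\chi^2/2).$$
Since $dv_j^2=Hy_j^2$, we get $H(y_j')^2\le Hy_j^2+C$ before time $T$. In particular $|y_j'|\le y_*$. On this range $V$ is a nondecreasing Lipschitz function of $y^2$, so $F(y_j')\le CF(y_j)$.

Regular samples with $|Z|>L$ therefore contribute negligibly to the mean of $F(y_j')/F(y_j)$. For the other samples, use Taylor expansion, (B.13) and $y_jV'(y_j)\ge0$. This gives
$$\frac{\mathbb E[F(y_j');\text{regular}]}{F(y_j)}\le1-\frac{15}{2}\varepsilon(1-\varepsilon)V'(y_j)^2\tau^3+o(\tau^3),$$
which is at most $1$ when $\varepsilon\le|y_j|\le y_*-\varepsilon$.

Initially $|y_j|=o(1)$. Apply (B.2) to each coordinate with $B=CF(\varepsilon)$, and use (B.1):
$$\mathbb P(T\le n_*)\le o(1)+Cd\,n_*\,e^{-(1-\varepsilon)H[V(y_*-\varepsilon)-V(\varepsilon)]}.$$
For small enough $\varepsilon$ this is $o(1)$, which proves the first claim.

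For the second claim, couple with the truncated chain from time $n-N$ to time $n$. Before $T$, if $|v_j|\ge\ell$, Eq. (A.3) gives
$$\mathbb E\Delta|v_j|\le\beta\tau|v_j|\big(\kappa(y_*-\varepsilon)^2-15/2+o(1)\big)\le-c\beta\tau\ell .$$
Apply Lemma 2 with $a=x=\ell$ and $h=C\ell/L^2$. It shows that $\mathbb P(T>n,\ v^{(n)}\notin\mathcal D)$ is negligible. ∎

**Proposition 5.** Fix $\eta>0$ and $\varepsilon\in(0,w_0/2)$. For all large $d$ and from any starting point, either chain visits $\mathcal C_\varepsilon$ within $3N$ steps with probability at least $e^{-(c_{\rm in}+\eta)H}$.

*Proof.* Let $K=\max(K_0,y_*+1)$. By Proposition 1(1), after $N$ steps we may assume $y_1\ge0$ and $|v_j|\le2\ell$ for $j\ge2$. If $y_1\ge K$, Proposition 1(2) finishes the proof. So suppose $y_1<K$, and restart the clock.

Fix $\omega>0$ with $\omega^2\le1/(20\kappa)$ and $\kappa K\omega\le1/4$. Run the truncated chain, and let $T$ be the first time that $y_1\notin(-y_*,K)$ or $\max_{j\ge2}|y_j|\ge\omega$. Define
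$$\lambda(y)=\omega+V'(y)\mathbf 1_{[0,y_*]}(y),\qquad \Lambda(y)=\int_0^y\lambda(z)\,dz .$$
The function $\lambda$ is Lipschitz, and $V'\le\lambda-\omega$ on $(-y_*,\infty)$.

Let $\mathbb Q$ be the law of the next $N$ samples obtained as follows. At each state before $T$, multiply the law of the next sample by the density
$$1+\lambda(y_1)(\Xi_1-\mathbb E\,\Xi_1)=1+o(1).$$
Afterwards leave the law unchanged.

Before $T$ we have $R\le\omega^2\tau+K^4\tau^2$. By (B.13),
$$\mathbb E_{\mathbb Q}\Xi_1\ge\tau^3\Big(15\lambda-\frac{15}2(\lambda-\omega)-\kappa K\omega^2-o(1)\Big)\ge\tau^3\Big(\frac{15}2\lambda+7\omega\Big), \tag{B.14}$$
where $\lambda=\lambda(y_1)$. For $j\ge2$, the change of measure alters the mean of $\Xi_j$ by only $o(\tau^3)$. Hence $\mathbb E_{\mathbb Q}\Delta|y_j|\le-c\tau^3/H$ whenever $|y_j|\ge\omega/2$.

Apply Lemma 2 under $\mathbb Q$ with $\mu=c\tau^3/H$ and $h=C/H$. For $\xi=|y_j|$, $j\ge2$, take $a=x=\omega/2$. For $\xi=-y_1$, take $a=-K-1$ and $x=\min(1,y_*)/2$. Since $N\mu\to\infty$ and each one-step density is at most $2$, the event
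$$E=\Big\{T\le N,\ \ y_1^{(T)}\ge K,\ \ \max_{j\ge2}|y_j^{(T)}|<\omega,\ \ |Z|\le L\text{ in each of the first }T\text{ steps}\Big\}$$
has $\mathbb Q(E)=1-o(1)$.

The relative entropy of one modified step is $(\frac{15}2\lambda^2+o(1))\tau^3$, by (B.13). On the other hand, (B.14) gives
$$\mathbb E_{\mathbb Q}[H\Delta\Lambda(y_1)]=\lambda\,\mathbb E_{\mathbb Q}\Xi_1+O(\tau^3/H)\ge\Big(\frac{15}2\lambda^2+6\omega^2\Big)\tau^3 .$$
By the chain rule for relative entropy and telescoping,
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le H\Lambda(K+1)=H\big(c_{\rm in}+\omega(K+1)\big).$$
The data processing inequality gives $\mathbb Q(E)\log(1/\mathbb P(E))\le\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)+\log2$. For small enough $\omega$ we conclude that $\mathbb P(E)\ge e^{-(c_{\rm in}+\eta/2)H}$.

On $E$ the two chains coincide up to time $T$, and $v^{(T)}$ satisfies the hypothesis of Proposition 1(2). That proposition completes the proof. ∎

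*Proof of Theorem 2.* Proposition 4 gives the lower bound on $T$. Proposition 5, repeated over blocks of $3N$ steps, gives the upper bound, because $\log N=o(H)$. ∎

## C Detailed Proofs in Section 5

### C.1 Proof of Theorem 3

It suffices to prove each claim at a single time $n_0$ no larger than the first allowed time, uniformly in the starting point. The claim at any $n\ge n_0$ then follows by conditioning on $v^{(n-n_0)}$.

(1) The hypothesis says that $\lim c_{\rm in}H/(c_{\rm out}G)<1$. Choose $\delta\in(0,\eta/3)$ so that $(c_{\rm in}+3\delta)H\le(c_{\rm out}-\delta)G$ for large $d$. Put $n_0=\lceil e^{(c_{\rm in}+2\delta)H}\rceil$, and let $\varepsilon'$ be supplied by Proposition 2 with tolerance $\delta$.

Each of the following holds with probability $1-o(1)$. By repeated use of Proposition 5, the chain enters $\mathcal C_{\varepsilon'}$ before time $n_0/2$. By the strong Markov property and Proposition 2, it then satisfies $\|v^{(n_0-2N)}\|_\infty^2\ge3/4$. By Proposition 1(3), it follows that $v^{(n_0)}\in\mathcal C_\varepsilon$.

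(2) Choose $\delta\in(0,\eta/3)$ so that $(c_{\rm out}+3\delta)G\le(c_{\rm in}-\delta)H$ for large $d$, and put $n_0=\lceil e^{(c_{\rm out}+2\delta)G}\rceil$. By repeated use of Proposition 3, the chain first enters $\mathcal D$ at a time $T\le n_0/2$ with probability $1-o(1)$. On this event $N\le n_0-T\le e^{(c_{\rm in}-\delta)H}$. The strong Markov property and the second claim of Proposition 4 give $v^{(n_0)}\in\mathcal D$ with probability $1-o(1)$.

The statement about stationary laws follows by integrating over the starting point. ∎

### C.2 Proof of Theorem 4

Put $n_0=\lceil e^{(c_{\rm in}+\eta/2)H}\rceil$. By repeated use of Proposition 5 with tolerance $\eta/4$, the truncated chain enters $\mathcal C_\varepsilon$ before time $n_0/2$ with probability $1-o(1)$.

Since $\beta HL^4=\tau^2L^4\to0$, we have $n_0^2\exp\{-c/(\beta L^4)\}\to0$. By Lemma 5, therefore, $\|v^{(n_0-N)}\|_\infty^2>2/3$ with probability $1-o(1)$. Proposition 1(1), applied from time $n_0-2N$, shows that the other coordinates of $v^{(n_0-N)}$ are at most $2\ell$ in absolute value, again with probability $1-o(1)$. Proposition 1(2) then gives $v^{(n_0)}\in\mathcal C_\varepsilon$ with probability $1-o(1)$. Later times follow as in Appendix C.1. ∎

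## D Proof of Auxiliary Results

### D.1 Proof of Lemma 1

As computed in [1], independence and symmetry give
$$\mathbb EZ^3Y_j=3v_j+(\psi-3)v_j^3,\qquad \mathbb EZ^4=3+(\psi-3)R . \tag{D.1}$$
On $\{|Z|\le L\}$ we have $|\Gamma|\le C\beta L^4$, because $\|Y\|^2\le b^2d$ and $\tau L^2\to0$. Expanding $(1+\Gamma)^{-1/2}$ on this event gives
$$\Delta v_j=\sigma\beta(Z^3Y_j-v_jZ^4)-\tfrac12\beta^2Z^6\|Y\|^2v_j+O(\beta^2L^8). \tag{D.2}$$
Off this event $\Delta v_j=0$. The bounds on $|\Delta v_j|$ and $\mathbb E(\Delta v_j)^2$ follow.

The explicit terms in (D.2) are always bounded by a power of $d$, so removing the truncation changes their means negligibly. By Cauchy–Schwarz, $\mathbb EZ^6\|Y_J\|^2=|J|\mu_6+O(\sqrt d)$ for every set $J$. Together with (D.1), this proves (A.3).

Jensen's inequality gives $\mu_6\ge1$. The other statements about $\mu_6$ follow from the cumulant expansion
$$\mu_6=15+15(\psi-3)R+(\psi_6-15\psi+30)\sum_iv_i^6 .$$

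Finally, suppose $\|v\|_\infty=o(1)$. Then (D.2) gives $\Delta v_j=\sigma\beta Z^3Y_j+o(\beta)$ in mean square. Deleting the terms with indices $i$ and $j$ from $Z$ changes it by $o(1)$ and makes it independent of $(Y_i,Y_j)$. Hence $\mathbb EZ^6Y_iY_j=15\cdot\mathbf 1_{i=j}+o(1)$. ∎

### D.2 Proof of Lemma 2

For $|z|\le1$ we have $e^z\le1+z+\frac34z^2$. On $\{n<T,\ \xi_n\ge a\}$, the conditional mean of $e^{(\xi_{n+1}-\xi_n)/h}$ is therefore at most $e^{-\mu/(4h)}$. On $\{n<T,\ \xi_n<a\}$ we have $\xi_{n+1}\le a+h$. Thus $f_n=\mathbb E[e^{\xi_n/h};\,n\le T]$ satisfies
$$f_{n+1}\le e^{-\mu/(4h)}f_n+3e^{a/h}.$$
Iterating gives $f_n\le e^{(\xi_0-n\mu/4)/h}+3ne^{a/h}$, and Markov's inequality completes the proof. ∎
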